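\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}{\noindent{\bf Proof.}\quad}
\newcommand{\pfof}[1]{\medskip\noindent{\bf Proof of Theorem~\ref{#1}.}\quad}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Exact Power Envelope for Uniformly Valid Tests\\ with a Sparse Nuisance Parameter}

\vskip 7mm
{\large\bf Abstract}
\end{center}

We study tests of a few regression coefficients that keep their level over all sparse values of the other coefficients, with no condition on the smallest signal. We determine their best power against $n^{-1/2}$ alternatives, up to an error that tends to zero. The answer is in general not given by any Fisher information. Although sparsity is a nonconvex constraint, the best power is that for testing two convex sets in a Gaussian shift experiment, and the noncentrality is a distance in a space of likelihood ratios. A nonlinear correction of the score test attains it. The result covers exact and $\ell_q$ sparsity, every diverging sparsity level, and different levels under the two hypotheses. The design is well conditioned and the nuisance covariates have decaying correlations, but their correlation with the tested covariates may follow any pattern. We also find the exact length of the shortest equal-tailed fixed-length confidence interval, and a closed form for orthogonal nuisance covariates. For Gaussian designs with known covariance, the dimension may far exceed the sample size.

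\vskip 3mm
\noindent{\bf Key Words:} Convex duality, Least favorable prior, Partial penalized likelihood, Power envelope, Sparsity, Uniform validity

\noindent{\bf MSC (2020):} 62F03, 62F05, 62J05, 62C20

\section{Introduction}

Sparsity of a nuisance parameter should help in testing a parameter of interest. Wang and Cui (2013) exploit it through the partial penalized likelihood ratio (PPLR) test, which penalizes the nuisance coefficients only. Under local alternatives their statistic has the noncentrality of an oracle who knows which nuisance coefficients vanish. Shi et al.\ (2019) carried the method to generalized linear models of very high dimension. These results, and recent ones such as Zhou and Zhang (2026), require every nonzero nuisance coefficient to be large. Without this beta-min condition, a test that follows consistent selection can lose its level (Leeb and P\"otscher, 2005).

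Debiased tests need no such condition; see Zhang and Zhang (2014), van de Geer et al.\ (2014) and Ning and Liu (2017). Their power is that of the full model, as if no coefficient were zero. The corresponding variance is efficient when the relevant column of the precision matrix is sparse (Jankov\'a and van de Geer, 2018). Otherwise it need not be: van de Geer (2019) obtained smaller variances, proved efficiency for special covariance matrices, and left the general problem open. Javanmard and Montanari (2013) located the optimal power up to a factor in the signal that depends on the condition number. Optimal rates for linear functionals of sparse vectors are given by Cai and Low (2004), Collier et al.\ (2017), Cai and Guo (2017) and Xie and Huang (2025, 2026). Rates cannot separate the oracle from the full model, since both detect alternatives of order $n^{-1/2}$. Exact answers exist for convex parameter sets (Donoho, 1994; Armstrong et al., 2020), but the convex hull of the sparse vectors is the whole space. Thus the question behind partial penalization remains: how much of the oracle's power can a valid test have?

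To state it, consider the model
\begin{equation}\label{model}
Y=X_1\beta_1+X_2\beta_2+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\quad \beta_1\in\R^d,\quad \beta_2\in\R^p .
\end{equation}
Put $b=\sqrt n\,\beta_2$. Fix $0\le q<1$ and let $c(b)=\sum_j|b_j|^q$, with $0^0=0$, so that $c(b)$ counts the nonzero entries when $q=0$. For $0\le k_0$, $0\le k_1\le k_0$ and a given $\delta\in\R^d$, we test
\begin{equation}\label{hyp}
H_0:\ \beta_1=0,\ c(b)\le k_0\qquad\mbox{vs.}\qquad H_1:\ \beta_1=\delta n^{-1/2},\ c(b)\le k_1 .
\end{equation}
The choice $k_1=k_0$ gives the usual maximin problem. A smaller $k_1$ asks, as in Cai and Guo (2017), what can be gained when the truth is sparser than the bound that protects the level.

We prove that the best power in (\ref{hyp}) is $\Phi(\Delta-z_\alpha)+o(1)$, where $\Delta$ is the value of the convex program (\ref{J}) below (Theorem~\ref{t1}). The same program gives the power envelope at the parameter points treated by Wang and Cui (Theorem~\ref{t2}) and the shortest confidence interval (Theorem~\ref{t3}). The function $\delta\mapsto\Delta^2$ is in general not quadratic, so no efficiency bound stated as a variance can describe it.

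Two earlier ideas are important here. Ingster and Suslina (2003) obtain sharp detection results, for a simple null and independent coordinates, by minimizing a Hilbert norm over product priors. We use their norm. Duality between bias constraints and least favorable pairs appears in Donoho (1994) and, for mixtures and up to constants, in Polyanskiy and Wu (2019). We show that this duality is asymptotically exact for two composite sparse hypotheses with correlated covariates.

Section~\ref{s2} reviews the two classical noncentralities and gives a toy example. Section~\ref{s3} contains the theorems and describes the test. Section~\ref{s4} evaluates the envelope, and Section~\ref{s5} discusses its scope. The conditions and all proofs are in the Appendix.

\section{Classical noncentralities and a toy example}\label{s2}

\subsection{The full model and the oracle}

Let $X=(X_1,X_2)$ be fixed, and partition $\Gamma=X^TX/n$ accordingly. Put
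\[
\Sigma=\Gamma_{22},\qquad g=\Sigma^{-1}\Gamma_{21}\delta,\qquad v^2=\delta^T\Gamma_{11}\delta-g^T\Sigma g .
\]
When $\beta_1=t\delta n^{-1/2}$ with $t\in\R$, a sufficient statistic is the independent pair
\begin{equation}\label{UZ}
U\sim N(tv,1),\qquad Z\sim N(b+tg,\Sigma^{-1}).
\end{equation}
Here $Z=\sqrt n(X_2^TX_2)^{-1}X_2^TY$, and $U$ is the component of $Y$ along $X_1\delta-X_2g$. The hypotheses in (\ref{hyp}) have $t=0$ and $t=1$.

The unpenalized likelihood ratio test has noncentrality $v^2$. The oracle noncentrality, written $\delta^TC_{11.2}\delta$ by Wang and Cui (2013), is the same quantity computed after deleting the inactive columns of $X_2$. At $b=0$ it equals $v^2+g^T\Sigma g$. The issue is how much of the second term survives uniform control of the level.

\subsection{A toy example}\label{toy}

Take $q=0$, $\Sigma=I$, $k_0=k$ and $k_1=0$. Let $g$ have $m$ entries equal to $G/\sqrt m$, with $G>0$, and let its other entries vanish. Any one null vector $b$ cancels at most the fraction $k/m$ of $G^2$. Arguments based on parametric submodels therefore leave room for the oracle noncentrality $v^2+G^2$ whenever $k=o(m)$.

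A random null vector does more harm. Let $k=\varrho\sqrt m$, and set each of the $m$ coordinates equal to $a$ with probability $k/m$. For fixed $a$ these coordinates cannot be located. Yet they shift the oracle score $vU+g^TZ$ by about $G\varrho a$, and the oracle test loses its level. They also leave a trace in the higher empirical moments of $Z$, which the alternative does not. An optimal test has to use this trace, so it is nonlinear in $Z$. If $\Sigma\ne I$, several correlated coordinates can hide each other's traces, and must be treated together.

\section{The sparse noncentrality and its test}\label{s3}

Throughout, $d$, $q$ and the level $\alpha\in(0,1)$ are fixed, and $z_\alpha=\Phi^{-1}(1-\alpha)$. All other quantities may depend on $n$, and $k_0\to\infty$ at any rate. Procedures may be randomized.

\subsection{The power envelope}

Let $\xi\sim N(0,\Sigma^{-1})$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the law of $\xi$. Define the likelihood ratio and the score
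\[
\ell_b(z)=\exp(b^T\Sigma z-b^T\Sigma b/2),\qquad s_g(z)=g^T\Sigma z .
\]
For a finite nonnegative measure $\nu$ on $\R^p$, of any total mass, put $u_\nu=\int(\ell_b-1)\,d\nu(b)$ and $c(\nu)=\int c(b)\,d\nu(b)$. Define
\begin{equation}\label{J}
J(k_0,k_1)=\inf_{c(\nu_0)\le k_0,\ c(\nu_1)\le k_1}\|s_g+u_{\nu_1}-u_{\nu_0}\|^2,\qquad
\Delta(k_0,k_1)=\sqrt{v^2+J(k_0,k_1)} .
\end{equation}
The objective is convex and the two constraints are linear. For compactly supported measures, with $\nu=\nu_0-\nu_1$ and $\bar b=\int b\,d\nu$, the objective equals
\[
(g-\bar b)^T\Sigma(g-\bar b)+\iint\big(e^{b^T\Sigma b'}-1-b^T\Sigma b'\big)\,d\nu(b)\,d\nu(b').
\]
The first term is the part of $g$ that is not imitated, and the second measures the trace left by the imitation. One may read $\nu_j$ as the intensity of small groups of nonzero coefficients under $H_j$.

We use two conditions, stated in the Appendix. Condition (A) bounds $\delta$ and the eigenvalues of $\Gamma$. Condition (B) says that $\Sigma$ can be approximated by band matrices. No sparsity or decay is imposed on $\Gamma_{21}$ or $g$.

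Let $\Pi(k_0,k_1)$ be the supremum of the minimum power over $H_1$, among all tests of level $\alpha$ over $H_0$.

\begin{theorem}\label{t1}
Under conditions (A) and (B), for all $0\le k_1\le k_0$,
\[
\Pi(k_0,k_1)=\Phi\{\Delta(k_0,k_1)-z_\alpha\}+o(1).
\]
\end{theorem}

Next, let $\Pi^*(b^*)$ be the supremum of the power at the single point $\beta_1=\delta n^{-1/2}$, $b=b^*$, among the same tests.

\begin{theorem}\label{t2}
Assume (A) and (B).
\begin{itemize}
\item[(i)] If $c(b^*)\le k_1=o(k_0)$, then $\Pi^*(b^*)=\Phi\{\Delta(k_0,0)-z_\alpha\}+o(1)$. One test attains this value simultaneously at all such $b^*$.
\item[(ii)] Let $q=0$, and let $b^*$ have support $S$ of size $s\ge1$. If $\limsup s/k_0<1$ and $\min_{j\in S}|b_j^*|/\sqrt{\log(2s)}\to\infty$, then $\Pi^*(b^*)=\Phi\{\Delta(k_0-s,0)-z_\alpha\}+o(1)$.
\end{itemize}
\end{theorem}

The signal condition in (ii) is weaker than that of Wang and Cui (2013). Hence $\Delta^2(k_0-s,0)$ is what replaces their noncentrality when the level must hold over all of $H_0$.

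\begin{theorem}\label{t3}
Let $d=1$, and assume (B) and the eigenvalue bound in (A). Let $\omega$ be the unique $\delta>0$ at which $\Delta(k_0,k_0)=2z_{\alpha/2}$. Consider intervals of nonrandom length that miss $\beta_1$ on each side with probability at most $\alpha/2$, for all $\beta_1\in\R$ and $c(b)\le k_0$. The infimum of their lengths is $\{\omega+o(1)\}/\sqrt n$.
\end{theorem}

For a fixed design, (A) forces $d+p\le n$. A random design removes this restriction.

\begin{theorem}\label{t4}
Let $q=0$. Let the rows of $X$ be independent $N(0,\Gamma)$ vectors, independent of $\varepsilon$, with $\Gamma$ known, and define $\Sigma,g,v$ from this $\Gamma$. If $k_0\log(2p)=o(\sqrt n)$, then Theorems~\ref{t1}--\ref{t3} remain true.
\end{theorem}

\begin{remark}\rm
In a Gaussian shift experiment, $\Phi(\Delta-z_\alpha)$ is the maximin power for two convex sets at distance $\Delta$. Theorem~\ref{t1} says that sparsity acts as a convex constraint once the scores $s_b$ are replaced by the centered likelihood ratios $\ell_b-1$. Likewise, $\omega$ is the analogue of the modulus of continuity in Donoho (1994).
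\end{remark}

\subsection{Tuning and implementation}

The test comes from the dual of (\ref{J}). Let $f$ be bounded with $Ef(\xi)=0$, and suppose that
\begin{equation}\label{bias}
-\lambda_1c(b)\le Ef(b+\xi)\le\lambda_0c(b)\qquad\mbox{for all }b .
\end{equation}
We allow $\lambda_j\in[0,\infty]$, with $\infty\cdot0=0$. Since $\|H\|^2\ge2\langle f,H\rangle-\|f\|^2$ for every $H$, and $\langle f,u_\nu\rangle=\int Ef(b+\xi)\,d\nu(b)$,
\begin{equation}\label{weak}
J(k_0,k_1)\ \ge\ W(f,\lambda):=2\langle f,s_g\rangle-\|f\|^2-2\lambda_0k_0-2\lambda_1k_1 .
\end{equation}
The penalty $\lambda_0c(b)$ thus bounds the bias of the statistic, and the tuning parameters are Lagrange multipliers.

The procedure has three steps. First, taper $Z$ and add independent noise, so that it splits into independent blocks $Z_i$ of bounded size (Lemmas~\ref{l1} and \ref{l2}). Second, nearly maximize $W$ over $\lambda$ and over sums $f=\sum_if_i(z_i)$ of bounded functions (Lemma~\ref{l4}). Third, reject $H_0$ when
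\begin{equation}\label{test}
vU+\sum_if_i(Z_i)>\lambda_0k_0+(z_\alpha+\eps)\sqrt{v^2+\|f\|^2},
\end{equation}
where $\eps>0$ is a small tolerance. One can take $f_i=0$ on blocks where $g$ is much larger than $1/k_0$. Those nuisance coefficients are left unpenalized, like $\beta_1$ in the PPLR test.

For orthogonal nuisance covariates the envelope has an elementary form.

\begin{theorem}\label{t5}
If $\Sigma=I$ and $q=0$, then
\[
J(k,0)=\inf\Big\{\sum_j\big[g_j^2-2g_jw_ja_j+w_j^2(e^{a_j^2}-1)\big]:\ a_j\in\R,\ w_j\ge0,\ \sum_jw_j\le k\Big\}.
\]
In the example of Section~\ref{toy}, $J(k,0)=G^2\varphi(a)$, where $a>0$ solves $ae^{a^2}=G\sqrt m/k$ and
\[
\varphi(a)=1-2e^{-a^2}+a^{-2}\big(e^{-a^2}-e^{-2a^2}\big).
\]
\end{theorem}

\section{Numerical comparisons}\label{s4}

In the toy example, $\varphi(a)$ is the share of the oracle's gain in noncentrality that a valid test can keep. Table~\ref{tab} evaluates the limit formula; it is not a simulation. Moving this share from 3\% to 97\% takes a factor of about 400 in $k$. Neither classical answer is accurate within that range.

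\begin{table}[h]
\centering
\caption{Limiting power envelope for $v=1.5$, $G=2$ and $\alpha=0.05$. The first and last columns are the one-sided full-model and oracle tests.}\label{tab}
\medskip
\begin{tabular}{lccccccc}
\hline
$a$ & Full & 0.25 & 0.5 & 1 & 1.5 & 2 & Oracle\\
\hline
$k/\sqrt m$ & $\infty$ & 7.52 & 3.12 & 0.736 & 0.141 & 0.018 & 0\\
$\varphi(a)$ & 0 & 0.032 & 0.131 & 0.497 & 0.831 & 0.968 & 1\\
Power & 0.44 & 0.46 & 0.51 & 0.66 & 0.76 & 0.80 & 0.80\\
\hline
\end{tabular}
\end{table}

Now fix $\varrho=k/\sqrt m\in(0,\infty)$, take $d=1$, and write $v=v_1\delta$ and $G=G_1\delta$ with $v_1,G_1$ fixed. The share $\varphi(a)$ is positive for every $\delta>0$ and tends to zero with $\delta$. Suppose a valid test has a limiting power curve of the classical form $\Phi(\delta\sqrt{I}-z_\alpha)$ at $b=0$. Letting $\delta\downarrow0$ gives $I\le v_1^2$. Such a test gains nothing from sparsity, and it lies strictly below the envelope at every $\delta>0$.

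A gain persists in the maximin problem. In (\ref{weak}), take $f$ proportional to $\sum_{j\le m}\sin(\theta z_j)$, and use $E\sin\{\theta(b_j+\xi_j)\}=e^{-\theta^2/2}\sin(\theta b_j)$ and $E\sin^2(\theta\xi_j)\le1/2$. This gives
\[
J(k,k)\ge\sup_{\theta>0}2e^{-\theta^2}(\theta G-2\varrho)_+^2>0 .
\]
By Theorem~\ref{t3}, the least squares interval is longer than necessary, by a factor bounded away from one, for every fixed $\varrho$.

\section{Conclusion and discussion}\label{s5}

One convex program determines the maximin power, the power envelope and the shortest equal-tailed fixed-length interval under a sparse nuisance parameter. The full-model and oracle noncentralities arise as its two extremes.

The results have limits. We treat the Gaussian linear model with known variance, and not the general likelihoods of Wang and Cui (2013). The optimal test depends on $k_0$, $k_1$ and $\delta$, and the proof gives no rate of convergence. When $p>n$ we need $\Gamma$ to be known. Finally, we do not know whether (\ref{J}) is still the answer without condition (B).

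\section*{Appendix-Proofs of theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $|x|$ for the Euclidean norm and $|x|_\Sigma=(x^T\Sigma x)^{1/2}$. The conditions are as follows.

\medskip
\noindent{\bf(A)} For a constant $\kappa\ge1$, the eigenvalues of $\Gamma$ and the norm $|\delta|$ lie in $[1/\kappa,\kappa]$.

\medskip
\noindent{\bf(B)} The nuisance coordinates can be indexed by distinct points of $\mathbb Z^r$, with $r$ fixed, so that the following holds. For each $\eps>0$ there is an integer $h$ such that, for all large $n$, some symmetric matrix $A$ has $\|\Sigma-A\|_{\rm op}\le\eps$ and $A_{jl}=0$ whenever $|j-l|_\infty>h$.

\medskip
Condition (B) holds if $\sup_{n,j}\sum_{l:|j-l|_\infty>h}|\Sigma_{jl}|\to0$ as $h\to\infty$. It covers autoregressive and short-range spatial correlation, blocks of bounded size, and polynomial decay as in Hall and Jin (2010). It is unaffected by perturbations of operator norm $o(1)$. It therefore passes to sample Gram matrices of Gaussian rows when $p=o(n)$, and the population covariance need not then be known.

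By (A), $v$ is bounded away from zero, and $v$ and $|g|$ are bounded. Constants $C$ depend on $\kappa$ only. We often use
\begin{equation}\label{tv}
E|\ell_b(\xi)-1|\le\min(2,|b|_\Sigma),\qquad \min(1,|b|)\le c(b).
\end{equation}
For a set $S$ of coordinates, let $\Pi_S$ be the maximin power when $c(b)$ is replaced by $c(b_{S^c})$ in (\ref{hyp}). Thus $\Pi_S\le\Pi_\emptyset=\Pi$. We write $\Pi_S[\Sigma,g]$ and $J[\Sigma,g]$ to display the dependence on $(\Sigma,g)$ in (\ref{UZ}), with $v,k_0,k_1$ held fixed.

\begin{lemma}[Comparison]\label{l1}
(i) Replacing $g$ by $g'$ changes each of $\Pi_S$ and $J^{1/2}$ by at most $|g-g'|_\Sigma$.

(ii) Let $D$ be diagonal with entries in $[0,1]$, and let $\Sigma'$ be positive definite with $D\Sigma'D\preceq\Sigma$. Then $\Pi_S[\Sigma',Dg]\le\Pi_S[\Sigma,g]$ and $J[\Sigma',Dg]\le J[\Sigma,g]$.
\end{lemma}

\pf The null laws do not involve $g$. So (i) follows from (\ref{tv}) and from $\|s_g-s_{g'}\|=|g-g'|_\Sigma$.

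In (ii), the matrix $\Sigma'^{1/2}D\Sigma^{-1/2}$ has norm at most one, so $\Sigma'^{-1}-D\Sigma^{-1}D\succeq0$. Add independent Gaussian noise with this covariance to $DZ$. The result is $Z'\sim N(Db+tDg,\Sigma'^{-1})$. Multiplication by $D$ does not increase the cost $c$, which proves the claim for $\Pi_S$. When $Z$ has mean zero, $E\{\ell_b(Z)\mid Z'\}=\ell'_{Db}(Z')$ and $E\{s_g(Z)\mid Z'\}=s'_{Dg}(Z')$, where primes refer to $\Sigma'$. Conditional expectation contracts $L^2$. Taking the images of $\nu_0,\nu_1$ under $D$ proves the claim for $J$. \eop

A \emph{type} is a pair $(\Sigma^\circ,e)$, where $\Sigma^\circ$ is a symmetric matrix with eigenvalues in $[1/(2\kappa),2\kappa]$ and $e$ is a unit vector of the same dimension. In a \emph{block model}, $\Sigma$ is block diagonal with blocks $\Sigma_i$, the corresponding pieces of $g$ are $g_i=\tau_ie_i$ with $\tau_i\ge0$ and $\sum_i\tau_i^2\le C$, and all $(\Sigma_i,e_i)$ lie in a finite set of types that does not depend on $n$. The next proof adapts the IMS localization formula (Cycon et al., 1987).

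\begin{lemma}[Localization]\label{l2}
Assume (A) and (B), and fix $\eta>0$. There are a block model $(\Sigma',g')$ and diagonal matrices $D$ with entries in $[0,1]$ such that, for large $n$,
\[
D\Sigma'D\preceq\Sigma,\qquad D\Sigma D\preceq\Sigma',\qquad |g-Dg|+|g-g'|\le\eta .
\]
Consequently, passing from $(\Sigma,g)$ to $(\Sigma',g')$ changes $\Pi_S$ and $J^{1/2}$ by at most $C\eta$, for all $S,k_0,k_1$.
\end{lemma}

\pf Take $\eps\le1/(4\kappa)$, and take $h$ and $A$ from (B). Tile $\mathbb Z^r$ by cubes of side $N$; these define the blocks. Let $A'$ be the block diagonal part of $A$. Both $A$ and $A'$ have eigenvalues in $[1/(2\kappa),2\kappa]$.

Let $d_j$ be the sup-distance from $j$ to the complement of its cube. For an integer $R$, put
\[
\theta_j=\tfrac\pi2\min\{1,(d_j-h)_+/R\},\qquad P={\rm diag}(\sin\theta_j),\qquad \bar P={\rm diag}(\cos\theta_j).
\]
Suppose $|j-l|_\infty\le h$. If $j$ and $l$ lie in different cubes, then $\theta_j=\theta_l=0$. Hence $PAP=PA'P$. In every case $|\theta_j-\theta_l|\le\pi h/(2R)$.

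For $M=A$ or $A'$, the matrix $PMP+\bar PM\bar P-M$ has entries $M_{jl}\{\cos(\theta_j-\theta_l)-1\}$. At most $(2h+1)^r$ entries in each row are nonzero. So its norm is at most $\eps$ if $R$ is large, and
\[
PAP=PA'P\preceq M+\eps I\qquad\mbox{for both }M=A\mbox{ and }M=A'.
\]
Obtain $\Sigma'$ by rounding each block of $A'$ to a finite $\eps$-net, in operator norm, of the symmetric matrices of its size with eigenvalues in $[1/(2\kappa),2\kappa]$. Then $P\Sigma'P\preceq\Sigma+3\eps I$ and $P\Sigma P\preceq\Sigma'+3\eps I$. Both required matrix inequalities hold with $D=(1+6\kappa\eps)^{-1/2}P$.

Under a uniformly random shift of the tiling, $P_{jj}\ne1$ has probability at most $2r(h+R)/N$. For large $N$, some shift therefore has $|g-Pg|\le\eps|g|$. Obtain $g'$ by rounding the direction of each piece of $g$ to a finite $\eps$-net of the sphere. Then $|g-Dg|+|g-g'|\le C\eps$, which is at most $\eta$ for small $\eps$. The choices of $h,R,N$ do not depend on $n$. The last assertion follows from Lemma~\ref{l1}, used in both directions. \eop

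We shall use the following form of Lagrange duality (Luenberger, 1969, Section 8.6, with the Riesz representation theorem). Let $\Omega$ be a compact metric space, $Q$ a concave function on a vector space, and $G_0,G_1$ affine maps from that space into $C(\Omega)$. Suppose that $V=\sup\{Q(f):G_0(f)\ge0,\ G_1(f)\ge0\}$ is finite, and that some $f$ makes both $G_j(f)$ strictly positive. Then there are finite measures $m_j\ge0$ with $V=\sup_f\{Q(f)+\sum_j\int G_j(f)\,dm_j\}$.

For one type $(\Sigma^\circ,e)$ and a pair $\nu=(\nu_0,\nu_1)$, write $H_\nu=s_e+u_{\nu_1}-u_{\nu_0}$.

\begin{lemma}[One block]\label{l3}
Fix a type and $\eps>0$. There are $K<\infty$ and a finite set $\mathcal N\ni(0,0)$ of pairs of finite measures, with finite costs and $H_\nu\in L^2$, such that the following holds. For every $\lambda\in[0,\infty]^2$ there are $\nu\in\mathcal N$ and a mean-zero function $f$ satisfying (\ref{bias}), with $|f|\le K1\{\lambda_0\ge1/K\}$ and
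\begin{equation}\label{gap}
\|H_\nu\|^2+2\lambda_0c(\nu_0)+2\lambda_1c(\nu_1)<2\langle f,s_e\rangle-\|f\|^2+\eps .
\end{equation}
\end{lemma}

\pf For each $\lambda^*\in[0,\infty]^2$, we find one pair $\nu$ and one bounded $f$ that satisfy (\ref{bias}) and (\ref{gap}) in a neighborhood of $\lambda^*$. We will have $f=0$ if $\lambda_0^*=0$. If $\lambda_0^*>0$, we shrink the neighborhood so that $\lambda_0$ is bounded away from zero on it. A finite subcover then proves the lemma.

If $\lambda_0^*=0$, take $f=0$ and $\nu_1=0$, and let $\nu_0$ put mass $1/a$ at $ae$. Then $\|H_\nu\|\to0$ as $a\downarrow0$, so a small fixed $a$ works near $\lambda^*$. If $\lambda_1^*=0$, take instead $\nu_0=0$ and let $\nu_1$ put mass $1/a$ at $-ae$.

Now let both $\lambda_j^*$ be positive. Let $\mathcal F$ be the space of continuous, compactly supported $f$ with $Ef(\xi)=0$, and put $F(b)=Ef(b+\xi)$. Then $F$ is continuous, vanishes at infinity, and is $O(|b|)$ at zero. For $q>0$, let $\Omega_0$ be the set of nonzero vectors and put $w=c$. For $q=0$, let $\Omega_0$ be the disjoint union of the coordinate subspaces $\R^I$, $I\neq\emptyset$, and put $w=|I|$ on $\R^I$. Since $q<1$, in both cases $F/w$ extends continuously by zero to the one-point compactification $\Omega$ of $\Omega_0$. Condition (\ref{bias}) at $\lambda^*$ is equivalent to
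\[
G_0(f):=2(\lambda_0^*-F/w)\ge0,\qquad G_1(f):=2(\lambda_1^*+F/w)\ge0 .
\]
If $\lambda_j^*=\infty$, we drop that constraint and set $m_j=0$. Apply Lagrange duality to $Q(f)=2\langle f,s_e\rangle-\|f\|^2$ on $\mathcal F$. Here $V\le\|s_e\|^2$, and $f=0$ is strictly feasible. Let $\nu_j$ be the measure on vectors induced by $w^{-1}dm_j$ on $\Omega_0$. Then $c(\nu_j)\le m_j(\Omega)$. By (\ref{tv}), the integrals $u_{\nu_j}$ converge in $L^1$, and
\[
V\ge\sup_{f\in\mathcal F}\big\{2E(fH_\nu)(\xi)-\|f\|^2\big\}+2\lambda_0^*c(\nu_0)+2\lambda_1^*c(\nu_1).
\]
The space $\mathcal F$ is dense in the mean-zero part of $L^2$, and an integrable function orthogonal to $\mathcal F$ is constant. Since $H_\nu$ has mean zero, finiteness of the supremum implies that $H_\nu\in L^2$ and that the supremum equals $\|H_\nu\|^2$.

For $q>0$, the measures $\nu_j$ may have infinite mass near zero. But $\|\ell_b-1\|\le Cc(b)$ for $|b|\le1$. Deleting a small ball around zero therefore makes them finite, and changes $H_\nu$ arbitrarily little in $L^2$. We thus obtain a pair $\nu$ for which the left side of (\ref{gap}) at $\lambda^*$ is below $V+\eps/2$.

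Choose a feasible $f\in\mathcal F$ with $Q(f)>V-\eps/2$, and multiply it by a number slightly below one so that this inequality is kept. Since $F/w$ is bounded, (\ref{bias}) now holds near $\lambda^*$. So does (\ref{gap}), because $\nu_j=0$ whenever $\lambda_j^*=\infty$. \eop

In the next three lemmas we work in a block model and fix a small $\eps>0$. Let $\mathcal N_i$ be the set given by Lemma~\ref{l3} for the type of block $i$, and let $K$ be the largest of the finitely many constants.

\begin{lemma}[Assembling the blocks]\label{l4}
There are pairs $\nu^i\in{\rm conv}\,\mathcal N_i$ such that
\begin{equation}\label{primal}
\sum_i\tau_ic(\nu_j^i)\le k_j\quad(j=0,1),\qquad \sum_i\tau_i^2\|H_{\nu^i}\|^2\le J+C\eps .
\end{equation}
There are also multipliers $\lambda$ with $\lambda_0\le C/k_0$, and mean-zero functions $f_i$ satisfying (\ref{bias}) on their blocks, such that $f=\sum_if_i(z_i)$ obeys
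\begin{equation}\label{dual}
|f_i|\le K\tau_i1\{\tau_i\le K\lambda_0\},\qquad W(f,\lambda)\ge J-C\eps .
\end{equation}
Moreover,
\begin{equation}\label{cont}
J(k_0,0)-J(k_0,k_1)\to0\qquad\mbox{if }k_1=o(k_0).
\end{equation}
\end{lemma}

\pf Let $J_*$ be the minimum of $\sum_i\tau_i^2\|H_{\nu^i}\|^2$ over $\nu^i\in{\rm conv}\,\mathcal N_i$, subject to the two budgets in (\ref{primal}). Place each $\nu_j^i$ on the coordinate subspace of its block. The measures $\sum_i\tau_i\nu_j^i$ are feasible in (\ref{J}), and the blocks are independent. Hence $J\le J_*$.

This is a finite-dimensional convex program, and zero satisfies each positive budget strictly. There are therefore multipliers with
\[
J_*+2\lambda_0k_0+2\lambda_1k_1=\sum_i\min_{\nu\in{\rm conv}\,\mathcal N_i}\big\{\tau_i^2\|H_\nu\|^2+2\tau_i\lambda_0c(\nu_0)+2\tau_i\lambda_1c(\nu_1)\big\},
\]
where $\lambda_1=\infty$ if $k_1=0$. Taking $\nu=(0,0)$ shows that $\lambda_0k_0\le C$. For $\tau_i>0$, apply Lemma~\ref{l3} at $\lambda/\tau_i$, and let $f_i$ be $\tau_i$ times the resulting function. For $\tau_i=0$, put $f_i=0$. Summing (\ref{gap}) gives $J_*\le W(f,\lambda)+C\eps$. The cost $c$ is additive over blocks, so $f$ satisfies (\ref{bias}), and (\ref{weak}) gives $W(f,\lambda)\le J$. This proves (\ref{primal}) and (\ref{dual}).

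For (\ref{cont}), take the function $f$ constructed for $(k_0,0)$. By (\ref{tv}) and (\ref{dual}), $|Ef_i(b_i+\xi_i)|\le CK^2c(b_i)/k_0$. So (\ref{bias}) also holds with $\lambda_1=CK^2/k_0$. Now (\ref{weak}) yields
\[
J(k_0,0)\ge J(k_0,k_1)\ge J(k_0,0)-C\eps-CK^2k_1/k_0 .
\]
Let $n\to\infty$ and then $\eps\to0$. \eop

\begin{lemma}[Law of the statistic]\label{l5}
Let $|S|=O(k_0)$, and let $\mathcal I$ be the set of blocks disjoint from $S$. With $f$ from Lemma~\ref{l4}, put $F_i(x)=Ef_i(x+\xi_i)$ and
\[
T=vU+\sum_{i\in\mathcal I}f_i(Z_i),\quad B(b)=\sum_{i\in\mathcal I}F_i(b_i),\quad \mu=v^2+\langle f,s_g\rangle,\quad\sigma^2=v^2+\|f\|^2 .
\]
For fixed $M$, the variable $\{T-t\mu-B(b)\}/\sigma$ converges in law to $N(0,1)$, uniformly over $|t|\le M$ and $c(b_{S^c})\le k_0$. Also $-\lambda_1c(b_{S^c})\le B(b)\le\lambda_0c(b_{S^c})$, and
\begin{equation}\label{snr}
(\mu-\lambda_0k_0-\lambda_1k_1)/\sigma\ge(\Delta^2-C\eps)^{1/2}.
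\end{equation}
\end{lemma}

\pf Constants in $O(\cdot)$ may depend on $K$ and $M$. By (\ref{dual}), only blocks with $\tau_i=O(1/k_0)$ contribute, and we sum over these. Put $r_i=\min(1,|b_i|)$, so that $\sum_{i\in\mathcal I}r_i\le k_0$.

Differentiating the Gaussian density shows that the gradient and Hessian of $F_i$ are $O(\tau_i)$ everywhere, and that $g_i^T\nabla F_i(0)=\langle f_i,s_{g_i}\rangle$. With (\ref{tv}), this gives
\begin{align*}
Ef_i(Z_i)&=F_i(b_i)+t\langle f_i,s_{g_i}\rangle+O\{\tau_i^2(r_i+\tau_i)\},\\
{\rm Var}\,f_i(Z_i)&=\|f_i\|^2+O\{\tau_i^2(r_i+\tau_i)\}.
\end{align*}
The errors sum to $O(1/k_0)$. The blocks outside $\mathcal I$ contribute $O(|S|/k_0^2)$ to $\mu$ and $\sigma^2$. The terms of $T$ are independent, $vU$ is normal, the others are $O(1/k_0)$, and $\sigma\ge v$ is bounded away from zero. Lindeberg's theorem along any sequence of parameters gives the uniform limit.

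The bounds on $B$ follow from (\ref{bias}). Finally, put $x=\mu-\lambda_0k_0-\lambda_1k_1$. Then $2x-\sigma^2=v^2+W(f,\lambda)\ge\Delta^2-C\eps>0$. So $x>0$, and $x^2/\sigma^2\ge2x-\sigma^2$ proves (\ref{snr}). \eop

\begin{lemma}[Least favorable priors]\label{l6}
If $k_1=0$ or $k_1\to\infty$, then $\Pi\le\Phi\{(\Delta^2+C\eps)^{1/2}-z_\alpha\}+o(1)$.
\end{lemma}

\pf Multiply the pairs $\nu^i$ of Lemma~\ref{l4} by $1-\eps$. They remain in ${\rm conv}\,\mathcal N_i$, and their budgets are now $(1-\eps)k_j$. By convexity, the last bound in (\ref{primal}) still holds with a larger $C$.

Call a block large if $\tau_i>k_0^{-1/4}$. On large blocks, set $b_i=g_i$ under the null and $b_i=0$ under the alternative. Then $Z_i$ has the same law under both. There are $O(k_0^{1/2})$ large blocks, so their total cost is $o(k_0)$. On the other blocks, under hypothesis $j$, draw the $b_i$ independently from $\tau_i\nu_j^i$, with the remaining probability placed at zero. This is possible for large $n$, since the masses of the $\nu_j^i$ are bounded.

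We first check that each prior satisfies its sparsity bound with probability tending to one. This is immediate for the alternative if $k_1=0$. Otherwise $k_j\to\infty$. Only finitely many measures are being mixed, so $\int_{c>M}c\,d\nu_j^i\le\eps_Mc(\nu_j^i)$ for all $i$, where $\eps_M\to0$ as $M\to\infty$. The sum of the random costs not exceeding $M$ has mean at most $(1-\eps)k_j$ and variance at most $Mk_j$. The sum of the remaining random costs has mean at most $\eps_Mk_j$. Chebyshev's and Markov's inequalities, with $n\to\infty$ and then $M\to\infty$, prove the claim.

Consider now a block that is not large, and drop the index $i$. Write $u_j=u_{\nu_j}$; these functions are continuous. Relative to the law of $\xi$, the two mixture densities are
\[
L_0(z)=1+\tau u_0(z),\qquad L_1(z)=\ell_{\tau e}(z)\{1+\tau u_1(z-\tau e)\}.
\]
We claim that, uniformly over the types and over $\nu\in{\rm conv}\,\mathcal N$,
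\begin{equation}\label{dqm}
\big\|\tau^{-1}(\sqrt{L_1}-\sqrt{L_0})-H_\nu/2\big\|\to0\qquad\mbox{as }\tau\to0 .
\end{equation}
It suffices to consider sequences with a fixed type and convergent mixing weights. Put $\tilde L=1+\tau u_1$. For small $\tau$, both $L_0$ and $\tilde L$ are at least $1/2$. The function
\[
\tau^{-1}\big(\sqrt{\tilde L}-\sqrt{L_0}\big)=(u_1-u_0)/\big(\sqrt{\tilde L}+\sqrt{L_0}\big)
\]
is dominated by $|s_e|+\max_{\nu\in\mathcal N}|H_\nu|\in L^2$. Its difference from $(u_1-u_0)/2$ thus tends to zero in $L^2$. Next, $\tau^{-1}(\sqrt{L_1}-\sqrt{\tilde L})\to s_e/2$ pointwise. Convolution contracts the Hellinger distance, so
\[
\big\|\sqrt{L_1}-\sqrt{\tilde L}\big\|\le\big\|\sqrt{\ell_{\tau e}}-1\big\|\le\tau\|s_e\|/2 .
\]
Pointwise convergence with this norm bound implies convergence in $L^2$. This proves (\ref{dqm}).

Let $R_i=(L_{1i}/L_{0i})^{1/2}(Z_i)-1$ and $Q=\sum_i\tau_i^2\|H_{\nu^i}\|^2$, over the blocks that are not large. Under the null mixture the $R_i$ are independent, with $ER_i=-ER_i^2/2$. By (\ref{dqm}), uniformly in $i$,
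\[
ER_i^2=\tau_i^2\{\|H_{\nu^i}\|^2/4+o(1)\},\qquad ER_i^21\{|R_i|>x\}=o(\tau_i^2)\quad\mbox{for each }x>0.
\]
The second relation uses $L_{0i}\ge1/2$ and the common $L^2$ envelope of the $H_\nu$ of each type. This Lindeberg condition gives $\max_i|R_i|=o_p(1)$ and $\sum_iR_i^2=Q/4+o_p(1)$, and makes $2\sum_iR_i$ asymptotically $N(-Q/4,Q)$. The log likelihood ratio of the two mixtures is
\[
vU-v^2/2+2\sum_i\log(1+R_i).
\]
It is therefore asymptotically normal with variance $v^2+Q$ and mean $-(v^2+Q)/2$.

A test of level $\alpha$ over $H_0$ has level $\alpha+o(1)$ under the null mixture. By the Neyman--Pearson lemma and Le Cam's third lemma (van der Vaart, 1998), its power under the other mixture is at most $\Phi\{(v^2+Q)^{1/2}-z_\alpha\}+o(1)$. Up to $o(1)$, this bounds its minimum power over $H_1$. Since $Q\le J+C\eps$, the lemma follows. \eop

\pfof{t1} We prove the stronger statement
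\begin{equation}\label{strong}
\Pi_S(k_0,k_1)=\Phi\{\Delta(k_0,k_1)-z_\alpha\}+o(1)\qquad\mbox{whenever }|S|=O(k_0).
\end{equation}
By Lemma~\ref{l2}, with $\eta$ arbitrarily small, it suffices to treat block models.

Reject when $T>\lambda_0k_0+(z_\alpha+\eps)\sigma$, as in (\ref{test}). By Lemma~\ref{l5}, this test has level at most $\alpha$ for large $n$. Its minimum power is at least $\Phi\{(\Delta^2-C\eps)^{1/2}-z_\alpha-\eps\}-o(1)$.

For the reverse bound, use $\Pi_S\le\Pi$, and pass to a subsequence on which $k_1\to\infty$ or $k_1$ is bounded. In the first case apply Lemma~\ref{l6}. In the second, use $\Pi(k_0,k_1)\le\Pi(k_0,0)$, Lemma~\ref{l6} and (\ref{cont}). Letting $\eps\to0$ proves (\ref{strong}). \eop

\pfof{t2} We have $c(b^*+b)\le c(b^*)+c(b)$. Translating $Z$ by $b^*$ therefore gives
\[
\Pi^*(b^*)\le\Pi(k_0-c(b^*),0).
\]

(i) Multiplying $\nu_0$ by $\rho\in(0,1)$ shows that $J^{1/2}(\rho k_0,0)\le J^{1/2}(k_0,0)+(1-\rho)|g|_\Sigma$. The upper bound now follows from Theorem~\ref{t1}. By Lemma~\ref{l2}, (\ref{cont}) holds under (A) and (B). An asymptotically maximin test for $(k_0,k_1)$ therefore attains the bound at every $b^*$ with $c(b^*)\le k_1$.

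(ii) The upper bound follows directly from Theorem~\ref{t1}. For attainment, take a test that asymptotically attains $\Pi_S(k_0-s,0)$; here (\ref{strong}) applies because $s=O(k_0-s)$. Put $b_{\min}=\min_{j\in S}|b_j^*|$. Reject only if this test rejects and $\min_{j\in S}|Z_j|>b_{\min}/2$.

If a null vector $b$ is nonzero throughout $S$, then $c(b_{S^c})\le k_0-s$, so the level holds. Otherwise $b_j=0$ for some $j\in S$. The rejection probability is then at most $P(|\xi_j|>b_{\min}/2)$, which tends to zero uniformly. At the alternative, the added requirement holds with probability tending to one, by a union bound. \eop

\pfof{t3} Write $z=z_{\alpha/2}$, and display the dependence on $\delta$ by a subscript. Rescaling the measures gives $J_\delta(k_0,k_0)=\delta^2J_1(k_0/\delta,k_0/\delta)$. Hence $\Delta_\delta/\delta$ is nondecreasing. It is also continuous and lies in $[\kappa^{-1/2},\kappa^{1/2}]$. So $\omega$ is unique and is bounded away from zero and infinity. Fix $\rho\in(0,1)$.

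Suppose an interval of the required kind has length below $\delta/\sqrt n$, where $\delta=(1-\rho)\omega$. Reject $H_0$ when its lower end is positive. This test has level $\alpha/2$ and minimum power at least $1-\alpha/2$. Since $\Delta_\delta\le2(1-\rho)z$, this contradicts Theorem~\ref{t1} for large $n$.

Now take $\delta=(1+\rho)\omega$, so that $\Delta_\delta\ge2(1+\rho)z$. It suffices to construct an interval of length at most one for $t$ in (\ref{UZ}). Let $\zeta\sim N(0,1)$ be independent of the data, and let $\theta>0$ be small. The pilot $\tilde t=(U+\zeta/\theta)/v$ is independent of $(U-\theta\zeta,Z)$. For some $M=M(\theta)$, we have $|t-\tilde t|\le M$ with probability at least $1-\theta$.

Given $\tilde t$, the pair $(U-\theta\zeta-\tilde tv,\ Z-\tilde tg)$ is within total variation distance $C\theta$ of model (\ref{UZ}) with parameter $t-\tilde t$. Apply to it the transformation of Lemma~\ref{l1}(ii), with $D,\Sigma'$ from Lemma~\ref{l2}. If $|t-\tilde t|\le M$, the result is within $C\theta+CM\eta$ of the block model with nuisance $Db$. Compute $T$ from it, with $S=\emptyset$, and put $z'=(1+\rho/2)z$. Use the interval
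\[
\big[\,\tilde t+(T-\lambda_0k_0-z'\sigma)/\mu,\ \ \tilde t+(T+\lambda_1k_0+z'\sigma)/\mu\,\big].
\]
By (\ref{snr}), its length is at most one when $\eta$ and $\eps$ are small. By Lemma~\ref{l5}, it misses $t$ on each side with probability at most $\Phi(-z')+C\theta+CM\eta+o(1)$. This is below $\alpha/2$ if we choose first $\theta$ and then $\eta$ small. Since $\rho$ is arbitrary, the theorem follows. \eop

\pfof{t4} Let $\mathcal R_n$ be the regression experiment, and let $\mathcal G_n$ consist of $n$ independent $N(\beta,\Gamma^{-1})$ vectors. When $\beta_1=t\delta n^{-1/2}$, the experiment $\mathcal G_n$ reduces by sufficiency to (\ref{UZ}). So Theorems~\ref{t1}--\ref{t3} hold for $\mathcal G_n$, for every $p$.

Fix $\rho\in(0,1)$ and let $m=\lfloor\rho n\rfloor$. We show that $\mathcal R_n$ can simulate $\mathcal G_m$, and that $\mathcal G_n$ can simulate $\mathcal R_m$. The total variation errors will be $o(1)$, uniformly over $\beta$ with at most $k_0+d$ nonzero entries.

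In either experiment, compute the least squares estimator $\hat\beta$ over such vectors from the first $n-m$ observations. Put $h=\beta-\hat\beta$. The basic inequality for least squares and a union bound over supports give the standard uniform rate $|h|^2=O_p\{k_0\log(2p)/n\}$; see Raskutti et al.\ (2011). Thus $n|h|^4=o_p(1)$.

Condition on $\hat\beta$. In the regression experiment, the other $m$ observations are equivalent to the pairs $(x_i,r_i)$ with $r_i=y_i-x_i^T\hat\beta$. These are centered Gaussian, with the first of the two covariance matrices
\[
\begin{pmatrix}\Gamma&\Gamma h\\ h^T\Gamma&1+h^T\Gamma h\end{pmatrix},\qquad
\begin{pmatrix}\Gamma+\Gamma hh^T\Gamma&\Gamma h\\ h^T\Gamma&1\end{pmatrix}.
\]
For small $|h|$, both are well conditioned, and they differ by $O(|h|^2)$ in Frobenius norm. Replacing the first by the second costs $O(m|h|^4)$ in Kullback--Leibler divergence.

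Under the second, $r\sim N(0,I_m)$, and given $r$ the $x_i$ are independent $N(r_i\Gamma h,\Gamma)$. (Conditioning on the response is a device used by Ingster et al., 2010.) The pair $(r,\ \Gamma^{-1}\sum_ir_ix_i/|r|)$ is sufficient for $h$, and its second component is conditionally $N(|r|h,\Gamma^{-1})$. Since $E\big||r|-\sqrt m\big|\le\sqrt2$, replacing $|r|$ by $\sqrt m$ costs $O(|h|)$ in total variation. What remains is one $N(\sqrt m\,h,\Gamma^{-1})$ vector and an independent ancillary, which is equivalent to $\mathcal G_m$. Each step can be reversed, so both simulations exist.

Changing $n$ by a factor near one rescales $\delta$ and $b$, and leaves $c(b)$ unchanged because $q=0$. The limits in Theorems~\ref{t1}--\ref{t3} are continuous in $\delta$ and $\alpha$, uniformly in $n$. Letting $\rho\to1$ completes the proof. \eop

\pfof{t5} Let $\nu_0$ put mass $w_j$ at $a_j$ times the $j$th coordinate vector, for each $j$. This shows that $J(k,0)$ is at most the stated infimum.

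Conversely, let $\nu_0$ be feasible with $H=s_g-u_{\nu_0}\in L^2$. Put $w_j=\nu_0\{b_j\ne0\}$, so that $\sum_jw_j\le k$. If $w_j>0$, let $\pi_j$ be the normalized law of $b_j$ on this set; otherwise let $\pi_j$ be the point mass at zero. The functions $E(H\mid\xi_j)$ are projections of $H$ on orthogonal subspaces, so $\|H\|^2\ge\sum_j\|E(H\mid\xi_j)\|^2$. Their square integrability implies that $\pi_j$ has a finite mean $a_j$, and
\[
\|E(H\mid\xi_j)\|^2=g_j^2-2g_jw_ja_j+w_j^2\Big(\iint e^{xy}\,d\pi_j(x)\,d\pi_j(y)-1\Big).
\]
By Jensen's inequality, the double integral is at least $e^{a_j^2}$. This proves the first formula.

With $x_j=w_ja_j$, the $j$th summand is $(g_j-x_j)^2+\sum_{l\ge2}(|x_j|^l/w_j^{l-1})^2/l!$. It is jointly convex in $(x_j,w_j)$ and nonincreasing in $w_j$. In the toy example we may therefore take $w_j=k/m$ and $a_j=a$ on the $m$ coordinates. With $\varrho=k/\sqrt m$, the objective becomes $G^2-2G\varrho a+\varrho^2(e^{a^2}-1)$. It is minimized where $ae^{a^2}=G/\varrho$, and its value there is $G^2\varphi(a)$. \eop

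\section*{References}
{\small
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}
\item Armstrong, T. B., Koles\'ar, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
\item Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 552--576.
\item Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 923--958.
\item Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). \emph{Schr\"odinger Operators}. Springer.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
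\item Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38, 1686--1732.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 1476--1526.
\item Jankov\'a, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. \emph{Ann. Statist.} 46, 2336--2359.
\item Javanmard, A. and Montanari, A. (2013). Nearly optimal sample size in hypothesis testing for high-dimensional regression. arXiv:1311.0274.
\item Leeb, H. and P\"otscher, B. M. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21, 21--59.
\item Luenberger, D. G. (1969). \emph{Optimization by Vector Space Methods}. Wiley.
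\item Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{Ann. Statist.} 45, 158--195.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.
\item Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. \emph{Ann. Statist.} 47, 2671--2703.
\item van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. \emph{Electron. J. Stat.} 13, 2970--3008.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.
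\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, S. and Cui, H. (2013). Partial penalized likelihood ratio test under sparse case. arXiv:1312.3723.
\item Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.
\item Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.
\item Zhou, J. and Zhang, Z. (2026). Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.
\end{list}}

\end{document}
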